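# Nonparametric regression with randomly truncated data when the responses are unlinked from the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study regression under independent random left truncation when each covariate is recorded with its truncation time, but the responses are available only as an anonymous list. The response and truncation distributions $F$ and $G$ are continuous and unknown, with lower endpoints $0=a_G\le a_F$. The regression function is identifiable if the support of $G$ covers that of $F$, and we construct a kernel estimator of it. Under an integrability condition on the truncation density, a bounded conditional density of the covariate and Hölder smoothness, we determine the pointwise minimax rate for each pair $(F,G)$ and attain it without knowing that pair. It is the classical rate for complete, linked data if and only if $a_G<a_F$. In that case, under further continuity and positivity conditions, the suitably tuned estimator is asymptotically normal and has the least variance among regular estimators of the kernel-smoothed regression function.

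**Keywords** Asymptotic efficiency · Broken sample · Kernel · Minimax rate · Nonparametric regression · Truncated data · Unlinked data

## 1 Introduction

Consider a response $Y$ with distribution function (df) $F$ and a covariate $X\in\mathbb R^s$ with density $v$. Write $\mathbf F$ for their joint law and

$$m(x)=\mathbb E[Y\mid X=x]=:\psi(x)/v(x)$$

for the regression function. Under random left truncation, an individual is sampled only if $Y\ge T$, where $T$ has df $G$. Let $a_F,b_F$ and $a_G,b_G$ be the endpoints of the two dfs. Our standing assumption is

$$T \text{ is independent of } (X,Y),\quad F \text{ and } G \text{ are continuous},\quad 0=a_G\le a_F,\quad \mathbb EY<\infty. \tag{1}$$

Put $\alpha=\mathbb P(Y\ge T)$, $\bar F=1-F$ and $\Lambda=-\log\bar F$. Given their number $n$, the sampled triples $(X_i,Y_i,T_i)$ are iid with law

$$\mathbf P(du,dy,dt)=\alpha^{-1}\mathbb 1_{\{t\le y\}}\,\mathbf F(du,dy)\,dG(t). \tag{2}$$

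We use $\mathbb P,\mathbb E$ for the population and $\mathbf P,\mathbf E$ for the sample. The dfs of $Y_i$ and $T_i$ satisfy

$$dF^*=\alpha^{-1}G\,dF,\qquad dG^*=\alpha^{-1}\bar F\,dG,\qquad G^*-F^*=\alpha^{-1}G\bar F. \tag{3}$$

With $R_n(y)=\#\{i:T_i\le y\}-\#\{i:Y_i<y\}$, the usual estimators of $\Lambda$ and $\bar F$ (Lynden-Bell 1971; Woodroofe 1985) are

$$\Lambda_n(y)=\sum_{Y_i\le y}\frac1{R_n(Y_i)},\qquad \bar F_n(y)=1-F_n(y)=\prod_{Y_i\le y}\Big(1-\frac1{R_n(Y_i)}\Big).$$

A similar product over the $T_i>y$ gives an estimator $G_n(y)$ of $G(y)$. Writing $K_h(u)=h^{-s}K(u/h)$, the regression estimator of Ould-Saïd and Lemdani (2006) is

$$m_n(x)=\frac{\sum_i Y_iK_h(x-X_i)/G_n(Y_i)}{\sum_i K_h(x-X_i)/G_n(Y_i)}. \tag{4}$$

They established its consistency and asymptotic normality under conditions that include $a_G<a_F$. It has since been extended to dependent data (Liang et al. 2009) and to double truncation (Moreira et al. 2016).

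The count $R_n$ uses the list of the $T_i$ and the list of the $Y_i$ separately. Hence (4) can be computed without knowing which truncation time belongs to which individual. We ask whether one may instead forget which *response* belongs to which individual. The data are then

$$\mathcal D_n=\big\{(X_1,T_1),\dots,(X_n,T_n);\ Y_{(1)}<\dots<Y_{(n)}\big\}.$$

This is the situation of a prevalent cohort in which covariates and ages are recorded at entry, while ages at death are released without identifiers.

Without truncation, this is the broken sample problem of DeGroot et al. (1971), in which little can be learned. A joint law with finite chi-square information and maximal correlation below one cannot even be consistently distinguished from independence (Bai and Hsing 2005; see Jiao et al. 2025 for the converse). Nonparametric work on unlinked regression typically assumes a monotone $m$ and additive errors of known law. For Gaussian errors of fixed variance, the minimax rate is still logarithmic (Rigollet and Weed 2019; Balabdaoui et al. 2021; Durot and Mukherjee 2024).

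We show that truncation can take the place of the link, with no shape constraint and no model for the errors. Suppose that $v$ and $\psi$ have Hölder smoothness $\beta$ and that the integrability and boundedness conditions (A1) and (A2) below hold. Then the minimax rate for $m(x)$ from $\mathcal D_n$ is

$$\varepsilon_n=F(t_n),\qquad\text{where}\quad n\,G(t_n)\,F(t_n)^{2+s/\beta}=1. \tag{5}$$

This is of the order $n^{-\beta/(2\beta+s)}$ of Stone (1980) exactly when $a_G<a_F$. So the condition that Ould-Saïd and Lemdani imposed in order to control $G_n$ is the one under which unlinked data attain the classical rate. In that case, under further regularity conditions, we also find the best asymptotic variance for a given kernel and bandwidth, and attain it. Both lower bounds hold for the full data $\mathcal D_n$, whose likelihood is a sum over all feasible matchings.

The closest earlier ideas come from demography. Sullivan (1971) combined a life table with age-specific prevalences; see Imai and Soneji (2007) for the statistical theory. Yashin et al. (1999) recovered genotype-specific survival in a similar way. Identity (6) below is the Bayes formula behind those methods, which treat discrete traits and use an external life table. When $G$ is known to be uniform, entry times alone identify $F$ (Keiding et al. 2002), and the main difficulty is to estimate a decreasing density at the origin (Woodroofe and Sun 1993). To our knowledge, regression from $\mathcal D_n$ has not been studied.

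Section 2 treats identification and the covariate's density. Section 3 defines the regression estimator. Section 4 states the assumptions and results, Sect. 5 gives examples, and Sect. 6 contains the proofs.

## 2 Identification and estimation of the covariate's density

By (2), the sampled individuals with $T=t$ are distributed as the population given $Y\ge t$. Thus, for Borel $E\subset\mathbb R^s$ and $G^*$-almost every $t$,

$$\mathbb P(X\in E,\,Y\ge t)=\bar F(t)\,\mathbf P(X\in E\mid T=t). \tag{6}$$

Neither factor on the right requires the link between $X$ and $Y$.

**Proposition 2.1** *If $F$ is carried by the support of $G$, the $\mathbf P$-laws of $(X,T)$ and of $Y$ determine $\mathbf F$ among all models satisfying (1). Otherwise, there are two models with these $F$ and $G$ that have the same two $\mathbf P$-laws and different regression functions.*

In particular, identification fails when nothing is truncated ($b_G\le a_F$).

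Let $T_{(1)}<\dots<T_{(n)}$ be the ordered truncation times, and let $X_{[i]}$ be the covariate attached to $T_{(i)}$. When $F(t)$ is small, the event $Y\ge t$ causes almost no selection. We therefore estimate $v$ from the $k$ earliest entrants:

$$\hat v_n(x)=\frac1k\sum_{i\le k}K_h(x-X_{[i]}).$$

## 3 Construction of the estimator of $m(\cdot)$

Fix $x$ and put

$$v_h=\mathbb E K_h(x-X),\qquad \psi_h=\mathbb E[YK_h(x-X)],\qquad m_h=\psi_h/v_h,$$

$$r(t)=\mathbb E[K_h(x-X)\mid Y\ge t]=\mathbf E[K_h(x-X)\mid T=t].$$

By Fubini's theorem, for $0\le a<b_F$,

$$\int_a^{b_F}\bar F(t)\,r(t)\,dt=\psi_h-a\,v_h+\mathbb E\big[K_h(x-X)(a-Y)_+\big]. \tag{7}$$

We take $a=T_{(k)}$, drop the last term, and replace the integral by a sum over the entry times.

Choose a block length $\ell\ge1$, let $k\le n$ be a multiple of $\ell$, and put $\nu=\lfloor n/\ell\rfloor$ and $T_{(0)}=0$. The blocks are

$$I_j=(T_{((j-1)\ell)},T_{(j\ell)}]\quad(1\le j\le\nu),\qquad I_{\nu+1}=(T_{(\nu\ell)},b_F).$$

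Set $W_i=\ell^{-1}\int_{I_j}\bar F_n(t)\,dt$ if $T_{(i)}\in I_j$ with $j\le\nu$, and $W_i=0$ if $i>\nu\ell$. Our estimator is

$$\hat m_n(x)=T_{(k)}+\frac{\hat A_n(x)}{\hat v_n(x)},\qquad \hat A_n(x)=\sum_{i>k}W_i\,K_h(x-X_{[i]}). \tag{8}$$

It is set to zero if $k=0$ or $\hat v_n(x)=0$. It depends on $\mathcal D_n$ only.

*Remark 1* The spacings in $W_i$ stand in for the reciprocal of the density of $T_i$, which need not be estimated. Lewbel and Schennach (2007) used spacings in this way for inverse density weighted means.

## 4 Assumptions and main results

Let $\mathcal U=x+[-\frac12,\frac12]^s$; any other cube can be handled by rescaling. Fix $\beta,L>0$ and $B\ge2$, and put $d=\lceil\beta\rceil-1$, $\rho=\beta/(2\beta+s)$ and $\kappa=\int K^2$. We use the following assumptions.

**(A1)** $G$ has a density $g$, and $J:=\int_0^{b_F}G(t)\bar F(t)/g(t)\,dt<\infty$.

**(A2)** Given $Y=y$, the covariate has a density $p(\cdot|y)$, bounded by $B$ on $\mathcal U$. With the versions $v=\int p(\cdot|y)\,dF(y)$ and $\psi=\int y\,p(\cdot|y)\,dF(y)$, we have $v(x)\ge1/B$.

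**(A3)** On $\mathcal U$, the functions $v$ and $\psi$ are $d$ times differentiable. Their derivatives of order $d$ are Hölder with exponent $\beta-d$ and constant $L$.

**(A4)** $K$ is bounded, is supported in $[-\frac12,\frac12]^s$, has integral one and has vanishing moments of orders $1,\dots,d$.

**(B1)** $a_G<a_F$.

**(B2)** Each $p(\cdot|y)$ is continuous at $x$.

**(B3)** $h$ and $\ell$ are nonrandom, with $nh^s\to\infty$, $\ell\to\infty$ and $\ell h^s\log^2n\to0$.

**(B4)** Each $p(\cdot|y)$ is at least $1/B$ on $\mathcal U$, and $F$ is strictly increasing on $[a_F,b_F)$.

*Remark 2* Assumption (A1) forces $g>0$ almost everywhere on $(0,b_F)$, so it strengthens the support condition of Proposition 2.1. It allows unbounded responses. Assumption (B4) is used only for efficiency.

For $n\ge2$, Eq. (5) has a solution $t_n$, and all solutions give the same $\varepsilon_n$. Since $GF^{1/\rho}$ is positive exactly on $(a_F,\infty)$, we have $t_n\downarrow a_F$ and

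$$\varepsilon_n=\{nG(t_n)\}^{-\rho}\to0. \tag{9}$$

Let $\mathcal P$ be the set of laws $\mathbf F$ that have response margin $F$ and satisfy (A2) and (A3). Our first result gives the minimax rate over $\mathcal P$.

**Theorem 4.1** *Fix $F$ and $G$ satisfying (1) and (A1).*

*(i) Assume (A4). Take $\ell=1$, let $k$ be the largest power of two with $k\le n$ and $F_n(T_{(k)})\le k^{-\rho}$, and take $h=k^{-1/(2\beta+s)}$. Then*

$$\lim_{D\to\infty}\limsup_{n\to\infty}\ \sup_{\mathbf F\in\mathcal P}\mathbf P\big(|\hat m_n(x)-m(x)|>D\varepsilon_n\big)=0.$$

*(ii) There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde m_n}\ \sup_{\mathbf F\in\mathcal P}\mathbf P\big(|\tilde m_n-m(x)|\ge c\,\varepsilon_n\big)\ge\tfrac14.$$

*The infimum is over all estimators based on $\mathcal D_n$, including those that know $F$ and $G$.*

*By (9), the minimax rate is of order $n^{-\rho}$ if and only if $a_G<a_F$.*

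*Remark 3* Suppose that $a_G=a_F$ and $\int(1+y^2)G(y)^{-1}dF(y)<\infty$, and use the true $G$ in (4). The numerator and denominator, divided by $n$, are then unbiased for $\psi_h/\alpha$ and $v_h/\alpha$, with variances $O(1/(nh^s))$. So with $G$ known, linked data give the rate $n^{-\rho}$ over $\mathcal P$, and by (ii) unlinked data do not.

For the limit law, write $\bar F(t|x)=v(x)^{-1}\int_t^\infty p(x|y)\,dF(y)$ for the conditional survival function.

**Theorem 4.2** *Assume (1), (A1), (A2), (A4) and (B1)–(B3). Let $k$ be the largest multiple of $\ell$ not exceeding $\#\{i:T_i\le Y_{(1)}\}$. Then*

$$\sqrt{nh^s}\,\{\hat m_n(x)-m_h\}\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\tau^2(x)\big),$$

*where*

$$\tau^2(x)=\frac{\kappa\alpha}{v(x)}\left[\int_{a_F}^{b_F}\frac{\bar F(t|x)}{g(t)}\,dt+\frac{\{m(x)-a_F\}^2}{G(a_F)}\right].$$

*If also (A3) holds and $nh^{2\beta+s}\to0$, then $m_h$ may be replaced by $m(x)$.*

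*Remark 4* A vanishing fraction of the responses suffices. Suppose that only $n'$ individuals, chosen at random, are followed up, and compute $F_n$ and $Y_{(1)}$ from their entry times and anonymous responses. If $n'/(nh^s)\to\infty$, Theorem 4.2 still holds. The only change in the proof is that $n'$ replaces $n$ in (15).

The last result shows that $\tau^2(x)$ cannot be lowered. For a bounded measurable function $\chi$, replace $\mathbf F$ by the law proportional to

$$\Big\{1+(nh^s)^{-1/2}K\Big(\frac{x-u}{h}\Big)\chi(y)\Big\}\,\mathbf F(du,dy),$$

and keep $G$. Let $\mathbf P_{n,\chi}$ be the resulting law of the sample and $m_{h,\chi}$ the resulting value of $m_h$. Call an estimator $\tilde m_n$ *regular* if $\sqrt{nh^s}(\tilde m_n-m_{h,\chi})$ has a limit law under $\mathbf P_{n,\chi}$ that does not depend on $\chi$.

**Theorem 4.3** *Assume (1), (A1), (A2), (A4) and (B1)–(B4). The estimator of Theorem 4.2 is regular. The limit law of every regular estimator based on $\mathcal D_n$ has variance at least $\tau^2(x)$.*

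*Remark 5* For comparison, the asymptotic variance of the linked estimator (4) is

$$\sigma^2(x)=\frac{\kappa\alpha}{v(x)}\,\mathbb E\Big[\frac{\{Y-m(x)\}^2}{G(Y)}\,\Big|\,X=x\Big].$$

This is what the proof of Theorem 4.2 of Ould-Saïd and Lemdani (2006) yields; their displayed formula has $\alpha^{-1}$ in place of $\alpha$.

## 5 Examples

Let $b_F<\infty$ and let $T$ be uniform on $[0,b]$ with $b\ge b_F$, as in length-biased sampling. Then (A1) holds for every $F$.

### 5.1 Rates of convergence

If $F(t)\asymp t^\gamma$ as $t\downarrow0$, then (5) gives

$$\varepsilon_n\asymp n^{-1/(2+s/\beta+1/\gamma)}.$$

For $\gamma=\beta=2$ and $s=1$ this is $n^{-1/3}$, against $n^{-2/5}$ for linked data (Remark 3). If $F(t)=e^{-1/t}$ near zero, then $\varepsilon_n\asymp(\log n/n)^\rho$.

### 5.2 Asymptotic variances

If $a_F>0$, then $\alpha b=\mathbb EY$ gives

$$\sigma^2(x)=\frac{\kappa\,m(x)\,\mathbb EY}{v(x)}\Big\{m(x)\,\mathbb E[Y^{-1}\mid X=x]-1\Big\},\qquad \tau^2(x)=\frac{\kappa\,m(x)\,\mathbb EY}{v(x)}\Big\{\frac{m(x)}{a_F}-1\Big\}.$$

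Losing the link thus replaces the conditional mean of $1/Y$ by its upper bound $1/a_F$.

## 6 Proofs

The letter $c$ denotes constants that do not depend on $n,h,k,\ell$. Up to the end of the proof of Theorem 4.1, they are also uniform over $\mathcal P$. By (3), $G\bar F\le G^*\le G/\alpha$. We fix a smooth function $\zeta$ supported in $[-\frac12,\frac12]^s$, with $|\zeta|\le1$, $\zeta(0)=1$ and $\int\zeta=0$.

*Proof of Proposition 2.1* By (3), $d\Lambda=dF^*/(G^*-F^*)$, so $F$ is determined. The left side of (6) is continuous in $t$, so it is determined on the support of $G^*$. If $F$ is carried by the support of $G$, it is also carried by that of $G^*$. The left side of (6) is then constant on the closure of each complementary interval, and so is determined everywhere.

Otherwise, some interval $I$ disjoint from the support of $G$ has positive $F$-mass. Let $\chi$ vanish off $I$, and equal $-1$ below and $1$ above a median of $F$ restricted to $I$. Take $p(u|y)=1\pm\zeta(u-x)\chi(y)$ on $\mathcal U$. Since $\int_t^\infty\chi\,dF=0$ for $t\notin I$, both signs give the same $\mathbf P$-law of $(X,T)$. The regression functions $\mathbb EY\pm\zeta(u-x)\int y\chi\,dF$ differ. □

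From now on (A1) is assumed. The Cauchy–Schwarz inequality gives

$$\int_0^\infty\bar F^{1/2}\,dt\le1+\{J/G(1)\}^{1/2}<\infty. \tag{10}$$

Put $\Delta_n=\sup|F_n-F|+\int|F_n-F|\,dt$. The first lemma uses the martingale approach of Keiding and Gill (1990).

**Lemma 6.1** *We have $\mathbf E\Lambda_n(t)\le\Lambda(t)$. If $a=a_n$ is nonrandom, $F(a)\le\frac12$ and $nG(a)\to\infty$, then*

$$\Delta_n=O_{\mathbf P}\big(F(a)+\{nG(a)\}^{-1/2}\big).$$

*Proof* Given the $T_i$, the $Y_i$ are independent with hazard measures $\mathbb 1_{\{t\ge T_i\}}d\Lambda(t)$. Hence

$$M(t)=\Lambda_n(t)-\int_0^t\mathbb 1_{\{R_n>0\}}\,d\Lambda,\qquad t<b_F,$$

is a martingale with predictable variation $\int_0^t\mathbb 1_{\{R_n>0\}}R_n^{-1}d\Lambda$. This gives the first claim. Since $R_n(t)$ is binomial with mean at least $nG(t)\bar F(t)$, we have $\mathbf E[\mathbb 1_{\{R_n>0\}}/R_n]\le2/(nG\bar F)$. Therefore

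$$\mathbf E\{M(t)-M(a)\}^2\le\frac{2}{nG(a)\bar F(t)},\qquad a\le t<b_F. \tag{11}$$

The process $\mathcal E(t)=\bar F_n(t)\exp\int_0^t\mathbb 1_{\{R_n>0\}}d\Lambda$ satisfies $d\mathcal E=-\mathcal E(t-)\,dM$. It is a nonnegative local martingale starting at one, so $\mathbf P(\sup\mathcal E>A)\le1/A$. Also $\mathbf P(T_{(1)}\le a)\to1$. We work on the event where $\sup\mathcal E\le A$ and $T_{(1)}\le a$.

If $R_n(t)=0$ for some $t>T_{(1)}$, the last response before $t$ had a risk set of size one, so $\bar F_n(t-)=0$. It follows that $\bar F_n/\bar F\le\mathcal E/\bar F(a)\le2A$. It also follows that in Duhamel's equation

$$F_n(t)-F(t)=\bar F(t)\int_0^t\frac{\bar F_n(u-)}{\bar F(u)}\,d(\Lambda_n-\Lambda)(u),$$

the integrator may be replaced by $dM$ beyond $a$. Thus

$$|F_n(t)-F(t)|\le\bar F(t)\big[2A\{\Lambda_n(a)+\Lambda(a)\}+|N(t)|\big],$$

where $N(t)=\int_{(a,t]}\min\{\bar F_n(u-)/\bar F(u),\,2A\}\,dM(u)$.

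The first term in brackets has mean at most $8AF(a)$. By (11), $\mathbf EN(t)^2\le8A^2/\{nG(a)\bar F(t)\}$. So (10) gives $\mathbf E\int\bar F|N|\,dt\le cA\{nG(a)\}^{-1/2}$. Doob's inequality on the sets $\{2^{-j}\le\bar F\le2^{1-j}\}$, summed over $j\ge1$, gives the same bound for $\mathbf E\sup\bar F|N|$. As $A$ is arbitrary, the lemma follows. □

We next study the weights. Let $w_i$ be defined as $W_i$, with $\bar F$ in place of $\bar F_n$, and put

$$\omega_j=\int_{I_j}\bar F\,dt,\qquad Q_k=\sum_{k/\ell<j\le\nu+1}\omega_j^2.$$

By (A1), $G^*$ is strictly increasing on $[0,b_F)$. The variables $U_i=G^*(T_i)$ are uniform. Define $\varphi$ on $(0,1)$ by $\varphi(G^*(t))=\alpha/g(t)$. Then

$$\omega_j=\int_{G^*(I_j)}\varphi\,du,\qquad\int_0^1u\,\varphi^2(u)\,du\le J.$$

**Lemma 6.2** *(a) There is a variable $Z_n$ with $\mathbf EZ_n\le2\ell J/n$ such that $Q_k\le Z_n/U_{(k)}$ for all $k$. For nonrandom $k\ge2$, $\mathbf EQ_k^{1/2}\le\{2\ell J/(k-1)\}^{1/2}$.*

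*(b) If $\ell\to\infty$ and $\ell/n\to0$, then for each $u_1>0$,*

$$\sum_{i>nu_1}\{w_i-\varphi(U_{(i)})/n\}^2=o_{\mathbf P}(1/n).$$

*Proof* (a) Let $D(u)$ be the length of the interval $G^*(I_j)$ containing $u$. On each side, this interval ends no further away than the $\ell$th sample point from $u$. Hence $\mathbf ED(u)\le2\ell/n$. By Cauchy–Schwarz, $Q_k\le\int_{U_{(k)}}^1\varphi^2D\,du$, so we may take $Z_n=\int_0^1u\varphi^2D\,du$. The second claim follows from Cauchy–Schwarz and $\mathbf E[1/U_{(k)}]=n/(k-1)$.

(b) For $f\in L^2(0,1)$, define $w_i(f)$ by putting $f$ in place of $\varphi$, and let

$$N_n(f)^2=\mathbf E\,\frac1n\sum_i\{nw_i(f)-f(U_{(i)})\}^2.$$

Then $N_n$ is a seminorm. As in (a), $n\,\mathbf E\sum_iw_i(f)^2\le(n/\ell)\int f^2\,\mathbf ED\le2\|f\|_2^2$, so $N_n(f)\le(1+\sqrt2)\|f\|_2$.

Suppose that $f$ is Lipschitz and $T_{(i)}\in I_j$ with $j\le\nu$. The length $D_j$ of $G^*(I_j)$ has the Beta$(\ell,n+1-\ell)$ law, and

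$$|nw_i(f)-f(U_{(i)})|\le c\,(|nD_j/\ell-1|+D_j).$$

Fewer than $\ell$ indices remain, so $N_n(f)^2=O(1/\ell+\ell/n)$. By density, $N_n(f)\to0$ for all $f\in L^2(0,1)$.

Take $f=\varphi\mathbb 1_{(u_1/2,1)}$. With probability tending to one, $w_i(f)=w_i$ and $f(U_{(i)})=\varphi(U_{(i)})$ for all $i>nu_1$. □

Now put

$$\xi_i=K_h(x-X_{[i]})-r(T_{(i)}),\qquad S_k=\frac1k\sum_{i\le k}\xi_i,\qquad S_k'=\sum_{i>k}w_i\xi_i.$$

For nonrandom $h\le1$, given the truncation times, the $\xi_i$ are independent and centred. Under (A2) and (A4),

$$\mathbf E[\xi_i^2\mid T_1,\dots,T_n]\le B\kappa h^{-s}. \tag{12}$$

**Lemma 6.3** *Under (A2) and (A4), for all $h\le1$ and all positive multiples $k\le n$ of $\ell$,*

$$|\hat v_n(x)-v_h-S_k|\le cF(T_{(k)}),$$

$$|\hat A_n(x)-(\psi_h-T_{(k)}v_h)-S_k'|\le\Pi_n+c\big\{T_{(k)}F(T_{(k)})+(1+\log k)Q_k^{1/2}+k^{-1/2}\big\},$$

*where $\Pi_n=\sum_i|W_i-w_i|\,|K_h(x-X_{[i]})|$. The conditional mean of $\Pi_n$ given all the $(Y_i,T_i)$ is at most $c\Delta_n$, even if $h$ depends on these pairs.*

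*Proof* Put $B_1=B\int|K|$, so that $\mathbb E[|K_h(x-X)|\mid Y]\le B_1$. Given all the $(Y_i,T_i)$, the covariate $X_i$ has density $p(\cdot|Y_i)$, by (2). Since $\sum_i|W_i-w_i|\le\Delta_n$, the last claim follows.

For $t\le t'<b_F$, $r(t)$ is a convex combination of $r(t')$, with weight $\bar F(t')/\bar F(t)$, and a number in $[-B_1,B_1]$. Hence

$$|r(t)-r(t')|\le2B_1\{1-\bar F(t')/\bar F(t)\}\le2B_1\min\{1,\Lambda(t')-\Lambda(t)\}. \tag{13}$$

As $r(0)=v_h$, this proves the first inequality.

Next, $\hat A_n(x)$ differs from $S_k'+\sum_{i>k}w_ir(T_{(i)})$ by at most $\Pi_n$. Let $\lambda_j$ be the increment of $\Lambda$ over $I_j$, so that $\lambda_{\nu+1}=\infty$. By (13) and $|r|\le B_1$,

$$\Big|\sum_{i>k}w_ir(T_{(i)})-\int_{T_{(k)}}^{b_F}\bar Fr\,dt\Big|\le2B_1\sum_{j>k/\ell}\omega_j\min(1,\lambda_j).$$

The blocks on which $\bar F\le1/k$ throughout contribute at most $k^{-1/2}\int\bar F^{1/2}$ to the last sum. Of the other blocks, all but at most one lie in $\{\bar F>1/k\}$, a set of $\Lambda$-measure $\log k$. Since $\omega_j\le Q_k^{1/2}$, they contribute at most $(1+\log k)Q_k^{1/2}$. Finally, apply (7) with $a=T_{(k)}$. Its last term is at most $B_1aF(a)$ in absolute value. □

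*Proof of Theorem 4.1(i)* The law of the pairs $(Y_i,T_i)$ is the same throughout $\mathcal P$. Put $k_n=nG(t_n)=\varepsilon_n^{-1/\rho}\to\infty$. Since $\rho<\frac12$, Lemma 6.1 with $a=t_n$ gives $\Delta_n=O_{\mathbf P}(\varepsilon_n)$.

Fix $A>0$ and put $\gamma=\min\{\frac14,(1+A)^{-1/\rho}\}$. Let $k_n'$ be the power of two in $(\gamma k_n/2,\gamma k_n]$. The number of $T_i\le t_n$ is binomial with mean at least $(1-\varepsilon_n)k_n$. So the event

$$\{\Delta_n\le A\varepsilon_n,\ T_{(k_n')}\le t_n\}$$

has probability as close to one as we wish, for $A$ and then $n$ large. On this event,

$$F_n(T_{(k_n')})\le(1+A)\varepsilon_n\le(k_n')^{-\rho},$$

so $k\ge k_n'$. With constants now depending on $A$, it follows that

$$h^\beta=k^{-\rho}\le c\,\varepsilon_n,\qquad F(T_{(k)})\le k^{-\rho}+\Delta_n\le c\,\varepsilon_n.$$

In particular, $T_{(k)}$ is bounded for large $n$.

For each power of two $j$ with $2\le j\le n$, let

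$$\Gamma_j=|S_j|+|S_j'|+(1+\log j)Q_j^{1/2}+j^{-1/2},$$

computed with bandwidth $j^{-1/(2\beta+s)}$. By (12) and Lemma 6.2(a), $\mathbf E\Gamma_j\le cj^{-\rho}$. On our event $\Gamma_k\le\sum_{j\ge k_n'}\Gamma_j$, and this sum over powers of two has mean at most $c\,\varepsilon_n$.

Taylor's formula, (A3) and (A4) give $|v_h-v(x)|+|\psi_h-\psi(x)|\le ch^\beta$. Lemma 6.3 and Markov's inequality now yield, uniformly over $\mathcal P$,

$$\hat v_n(x)=v(x)+O_{\mathbf P}(\varepsilon_n),\qquad\hat A_n(x)=\psi(x)-T_{(k)}v(x)+O_{\mathbf P}(\varepsilon_n).$$

Since $v(x)\ge1/B$ and $\psi(x)\le B\,\mathbb EY$, the claim follows from (8). □

For the lower bound, we must control what the constraints $T_i\le Y_i$ reveal about the matching. Let $\mathcal G$ be generated by $T_1,\dots,T_n$ and $Y_{(1)},\dots,Y_{(n)}$. The sequential description of the matching used below is familiar from permutation tests for truncated data (Efron and Petrosian 1992).

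**Lemma 6.4** *For $I\subset\{1,\dots,n\}$ and any $t$,*

$$\mathbf P(Y_i\le t\text{ for all }i\in I\mid\mathcal G)\le\Lambda_n(t)^{|I|}\prod_{i\in I}\mathbb 1_{\{T_i\le t\}}.$$

*Proof* The law of $(Y_i,T_i)$ is a product measure restricted to $\{T_i\le Y_i\}$. Given $\mathcal G$, the matching is therefore uniform among those that satisfy these constraints.

Assign $Y_{(1)},Y_{(2)},\dots$ in turn. At step $j$ there are $R_n(Y_{(j)})$ eligible unmatched indices, whatever the earlier choices. The uniform matching is thus obtained by choosing uniformly at each step. For distinct ranks $j(i)$, the probability that each $i\in I$ receives $Y_{(j(i))}$ is at most $\prod_{i\in I}1/R_n(Y_{(j(i))})$. Sum over the ranks with $Y_{(j(i))}\le t$. □

*Proof of Theorem 4.1(ii)* Let $h=\varepsilon_n^{1/\beta}$, $\mu=\mathbb EY$ and $0<\delta\le1$. Consider the conditional densities on $\mathcal U$

$$p_0(u|y)=1,\qquad p_1(u|y)=1+\delta\,\zeta\Big(\frac{u-x}h\Big)\mathbb 1_{\{y\le t_n\}}.$$

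Passing from $p_0$ to $p_1$ changes $v$ and $\psi$ by multiples of $\zeta((u-x)/h)$, with coefficients at most $\delta h^\beta$ and $\delta t_nh^\beta$. So both laws belong to $\mathcal P$ when $\delta$ is small. As $t_n\to a_F<\mu$, for large $n$ their values of $m(x)$ differ by

$$\frac{\delta}{1+\delta\varepsilon_n}\int_0^{t_n}(\mu-y)\,dF(y)\ge\tfrac12\delta(\mu-a_F)\varepsilon_n. \tag{14}$$

The pairs $(Y_i,T_i)$ have the same law in both models. Let $\pi(I)$ be the probability in Lemma 6.4 with $t=t_n$. Given $\mathcal G$, the density of $(X_1,\dots,X_n)$ on $\mathcal U^n$ is $1$ in the first model. In the second it is

$$\mathcal L(u_1,\dots,u_n)=\sum_I\pi(I)\,\delta^{|I|}\prod_{i\in I}\zeta\Big(\frac{u_i-x}h\Big).$$

The terms are orthogonal because $\int\zeta=0$. With $n_1=\#\{i:T_i\le t_n\}$, Lemma 6.4 gives

$$\int\mathcal L^2\le\sum_I\pi(I)^2(\delta^2h^s)^{|I|}\le\exp\{\delta^2h^sn_1\Lambda_n(t_n)^2\}.$$

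For large $n$, $\mathbf En_1\le nG(t_n)/\alpha$ and $\mathbf E\Lambda_n(t_n)\le2\varepsilon_n$. With probability at least $\frac34$, neither variable exceeds eight times its bound. By (5), the exponent is then at most $2048\,\delta^2/\alpha$.

Choose $\delta$ so small that $\int\mathcal L^2\le\frac54$ on this event. There, the conditional total variation distance is at most $\frac12(\int\mathcal L^2-1)^{1/2}\le\frac14$. The two laws of $\mathcal D_n$ are therefore within $\frac12$ in total variation, and every test between them has an error probability of at least $\frac14$. Together with (14), this proves the claim. □

For the remaining proofs, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the space $L^2(\bar F(t|x)\,dG(t))$, and put

$$\phi(t)=\frac{\mathbb 1_{\{a_F<t<b_F\}}}{g(t)}-\frac{m(x)-a_F}{G(a_F)}\,\mathbb 1_{\{t\le a_F\}}.$$

By (A1) and (B1), $\mathbf E\phi^2(T_1)<\infty$. Moreover, $\tau^2(x)=\kappa\alpha\|\phi\|^2/v(x)$. We write $\delta_n=(nh^s)^{-1/2}$.

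*Proof of Theorem 4.2* Lemma 6.1 with $a=a_F$, and the inequality $F^*\ge G(a_F)F$, give

$$\Delta_n=O_{\mathbf P}(n^{-1/2}),\qquad F(T_{(k)})\le F(Y_{(1)})=O_{\mathbf P}(n^{-1}). \tag{15}$$

Put $u_0=G^*(a_F)=G(a_F)/\alpha>0$. We have $Y_{(1)}\to a_F$, and $\ell/n\to0$ by (B3). By the Glivenko–Cantelli theorem, $k/n\to u_0$, $U_{(k)}\to u_0$ and $T_{(k)}\to a_F$ in probability. Lemma 6.2(a) gives $Q_k=O_{\mathbf P}(\ell/n)$. So Lemma 6.3 and (B3) yield

$$\hat A_n(x)-(m_h-T_{(k)})\hat v_n(x)=S_k'-(m_h-T_{(k)})S_k+o_{\mathbf P}(\delta_n). \tag{16}$$

The index $k$ depends on the responses, and we replace it by $k_0=\#\{i:T_i\le a_F\}$. Suppose that coefficients $e_i$ depend only on the truncation times and satisfy $\sum e_i^2=o_{\mathbf P}(1/n)$. Then (12) and Kolmogorov's inequality, applied conditionally, give

$$\max_{j\le j'}\Big|\sum_{j<i\le j'}e_i\xi_i\Big|=o_{\mathbf P}(\delta_n). \tag{17}$$

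By Lemma 6.2(b), this applies to $e_i=\{w_i-\varphi(U_{(i)})/n\}\mathbb 1_{\{i>nu_0/2\}}$.

Choose $\gamma_n\to0$ with $\mathbf P(|U_{(k)}-u_0|\le\gamma_n)\to1$. On this event, $|U_{(i)}-u_0|\le\gamma_n$ whenever $\min(k,k_0)<i\le\max(k,k_0)$. Now (17) also applies to $e_i=n^{-1}f(U_{(i)})\mathbb 1_{\{|U_{(i)}-u_0|\le\gamma_n\}}$ for $f=\varphi$ and for $f=1$, both being square integrable near $u_0$. Hence

$$S_k'=\frac1n\sum_{i>k_0}\varphi(U_{(i)})\xi_i+o_{\mathbf P}(\delta_n),\qquad S_k=\frac1{nu_0}\sum_{i\le k_0}\xi_i+o_{\mathbf P}(\delta_n)=O_{\mathbf P}(\delta_n).$$

By (B2) and dominated convergence, $v_h\to v(x)$ and $m_h\to m(x)$. Thus $\hat v_n(x)\to v(x)$ in probability, and (16) becomes

$$\frac{\hat m_n(x)-m_h}{\delta_n}=\sum_{i=1}^nV_{ni}+o_{\mathbf P}(1),\qquad V_{ni}=\frac{\alpha\,\phi(T_i)}{n\delta_nv(x)}\{K_h(x-X_i)-r(T_i)\}. \tag{18}$$

The $V_{ni}$ are iid and centred. By (A2) and (B2),

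$$h^s\,\mathrm{Var}\{K_h(x-X_1)\mid T_1=t\}\to\kappa\,v(x)\bar F(t|x)/\bar F(t)$$

boundedly. So $n\mathbf EV_{n1}^2\to\tau^2(x)$ by (3). Since $|V_{ni}|\le c\,\delta_n|\phi(T_i)|$, the Lindeberg sum at level $\epsilon$ is at most

$$c\,\mathbf E\big[\phi^2(T_1)\mathbb 1_{\{c\delta_n|\phi(T_1)|>\epsilon\}}\big]\to0.$$

This proves asymptotic normality. Under (A3), $m_h-m(x)=O(h^\beta)$, which gives the last claim. □

We turn to efficiency. Put $K_i=K((x-X_i)/h)$ and

$$\chi_i=\mathbf E[\chi(Y_i)\mid X_i,T_i],\qquad\bar\chi(t)=\mathbb E[\chi(Y)\mid X=x,\,Y\ge t].$$

Let $\mathbf Q_{n,\chi}$ be the law under which the $(X_i,T_i)$ are drawn as under $\mathbf P_{n,\chi}$, and the $Y_i$ are then drawn from their conditional laws under $\mathbf P$. Its density with respect to $\mathbf P$ is $\prod_i(1+\eta_{ni})$, where

$$\eta_{ni}=\frac{\delta_n\{K_i\chi_i-\mathbf E[K_1\chi_1]\}}{1+\delta_n\mathbf E[K_1\chi_1]}.$$

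These variables are iid, centred and bounded by $c\,\delta_n$. By dominated convergence, $n\mathbf E\eta_{n1}^2\to\mathcal I(\chi):=\kappa v(x)\|\bar\chi\|^2/\alpha$. Expanding the logarithm gives, for each real $\theta$,

$$\log\frac{d\mathbf Q_{n,\theta\chi}}{d\mathbf P}=\theta\sum_i\eta_{ni}-\frac{\theta^2}2\mathcal I(\chi)+o_{\mathbf P}(1),\qquad\sum_i\eta_{ni}\xrightarrow{\ \mathcal D\ }\mathcal N(0,\mathcal I(\chi)). \tag{19}$$

In particular, $\mathbf Q_{n,\chi}$ is contiguous to $\mathbf P$.

The next lemma shows that the anonymous responses asymptotically add no information about a local perturbation. Its proof adapts the "blanket" decomposition that Balle et al. (2019) used in the study of privacy.

**Lemma 6.5** *Under the assumptions of Theorem 4.3, the total variation distance between the laws of $\mathcal D_n$ under $\mathbf P_{n,\chi}$ and $\mathbf Q_{n,\chi}$ tends to zero.*

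*Proof* Condition on all the $(X_i,T_i)$, and let $d_n$ be the distance between the two conditional laws of the ordered responses. The $Y_i$ are conditionally independent. Their densities with respect to $F$, under $\mathbf Q_{n,\chi}$ and $\mathbf P_{n,\chi}$ respectively, are

$$q_i(y)\propto p(X_i|y)\mathbb 1_{\{y\ge T_i\}},\qquad q_i'(y)\propto q_i(y)\{1+\delta_nK_i\chi(y)\}.$$

They agree unless $X_i$ lies in $\mathcal U_h=x+[-\frac h2,\frac h2]^s$. In that case $|q_i'-q_i|\le c\,\delta_nq_i$, and $q_i\le B^2/\bar F(T_i)$ by (A2) and (B4). Hence

$$\|q_i'-q_i\|_{L^2(F)}\le c\,\delta_n\bar F(T_i)^{-1/2}.$$

Let $n_0$ count the indices with $X_i\in\mathcal U\setminus\mathcal U_h$ and $T_i\le a_F$. By (B1) and (B4), $n_0/n$ has a positive limit in probability. For these indices, $q_i=q_i'\ge B^{-2}$. Their responses can therefore be generated by tossing independent coins with success probability $B^{-2}$, and drawing from $F$ after a success and from a residual law otherwise. Let $H$ be the number of successes, so that $\mathbf E(H+1)^{-1/2}\le Bn_0^{-1/2}$.

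Change the densities from $q_i$ to $q_i'$ one index at a time. At the step for $i$, condition on the coins and on every response other than $Y_i$ and the $H$ draws from $F$. Only the ordered values of these $H+1$ responses matter, so we may symmetrize their joint density. With respect to $F^{\otimes(H+1)}$, the step changes the symmetrized density by

$$\frac1{H+1}\sum_{j=0}^H(q_i'-q_i)(y_j).$$

The summands are independent and centred, so the $L^1$ norm is at most $(H+1)^{-1/2}\|q_i'-q_i\|_{L^2(F)}$. Averaging over the coins and adding the steps, we get

$$d_n\le c\,\delta_nn_0^{-1/2}\sum_{i:X_i\in\mathcal U_h}\bar F(T_i)^{-1/2}.$$

The sum has $\mathbf P$-mean at most $nBh^s\int\bar F^{-1/2}dG^*\le nBh^s/\alpha$. Hence $d_n=O_{\mathbf P}(h^{s/2})$. By contiguity and $d_n\le1$, the mean of $d_n$ under $\mathbf Q_{n,\chi}$ tends to zero. That mean is the distance in question. □

*Proof of Theorem 4.3* By Lemma 6.5, we may replace $\mathbf P_{n,\chi}$ by $\mathbf Q_{n,\chi}$. If $\|f\|<\infty$, Fubini's theorem gives

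$$\langle f,\bar\chi\rangle=\mathbb E\Big[\chi(Y)\int_0^Yf\,dG\ \Big|\ X=x\Big]. \tag{20}$$

Also $\int_0^y\phi\,dG=y-m(x)$ for $a_F\le y<b_F$. By dominated convergence,

$$\frac{m_{h,\chi}-m_h}{\delta_n}\to\kappa\,\mathbb E\big[\{Y-m(x)\}\chi(Y)\mid X=x\big]=\kappa\langle\phi,\bar\chi\rangle.$$

Likewise $n\mathbf E[V_{n1}\eta_{n1}]\to\kappa\langle\phi,\bar\chi\rangle$. Both arrays satisfy Lindeberg's condition, so the sums in (18) and (19) are jointly asymptotically normal. By Le Cam's third lemma, the limit law of $\{\hat m_n(x)-m_h\}/\delta_n$ under $\mathbf Q_{n,\chi}$ is $\mathcal N(\kappa\langle\phi,\bar\chi\rangle,\tau^2(x))$. Thus $\hat m_n(x)$ is regular.

We now use the convolution theorem (van der Vaart and Wellner 1996, Theorem 3.11.2). In a one-parameter family satisfying (19), it states that the limit law of a regular estimator of a parameter with local derivative $\dot m$ has $\mathcal N(0,\dot m^2/\mathcal I)$ as a convolution factor. So for each $\chi$ with $\bar\chi\ne0$, the limit variance of a regular estimator is at least

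$$\frac{\kappa\alpha}{v(x)}\,\frac{\langle\phi,\bar\chi\rangle^2}{\|\bar\chi\|^2}.$$

It remains to show that $\phi$ lies in the closure of the linear space of the $\bar\chi$. Let $f$ be orthogonal to this space. By (20) and (B4), the continuous function $y\mapsto\int_0^yf\,dG$ vanishes on a dense subset of $[a_F,b_F)$, and hence on all of it. Therefore $\int_0^{a_F}f\,dG=0$, and $f=0$ almost everywhere on $(a_F,b_F)$. On $[0,a_F]$, $\phi$ is constant and $\bar F(\cdot|x)=1$, so $\langle f,\phi\rangle=0$. The supremum of the last display over $\chi$ is thus $\kappa\alpha\|\phi\|^2/v(x)=\tau^2(x)$. □
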